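# Sharp Rates for Hedging with Many Variance Swaps in Bergomi Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a forward variance model [4], a whole curve of variance swap prices is driven by a few Brownian motions. The rough Bergomi model [3] uses just one, together with a singular power-law kernel. A VIX future or option can then be replicated by continuous trading in a single forward variance swap [9, 14], and the other maturities are redundant. They cease to be redundant when trading is restricted to a time grid. This paper determines how much they contribute.

For regular claims in Markov diffusion models, delta hedging at $n$ dates has mean squared error of order $n^{-1}$ [5]. A second instrument, used to cancel gamma, reduces the order to $n^{-2}$ [6, 12]. Variance-optimal hedging with several contracts has recently been studied in the rough Heston model [8] and in forward curve models [1], where the residual risk comes from market incompleteness rather than from a time grid. We know of no earlier result that gives the optimal discrete hedging rate for an arbitrary number of maturities, or a lower bound valid for all maturities at once.

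We consider forward variances and forward variance swaps given by
$$
\frac{dV_t^u}{V_t^u}=k(u-t)\,dW_t,\qquad J_t^j=\int_{T_{j-1}}^{T_j}V_t^u\,du .
$$
Building on [10], Tomita [16] estimates $k$ from the increments of $\log J^j$ on a time–maturity grid. Their leading covariance has rank one, which leads there to a marginal composite likelihood. We ask what lies below this rank-one term. How small are the other eigenvalues, and which risks can be hedged with the corresponding portfolios?

Our starting point is the expansion of a price increment over a period of length $\Delta$. Each factor $k^{(m)}$ in this expansion comes with the power $\Delta^{m+1/2}$, so we give it the weight $2m+1$. The coefficients of a swap are maturity integrals of monomials in $k,k',k'',\dots$. A polynomial identity among these functions therefore constrains every portfolio of swaps, whereas a nonlinear claim need not obey it. The kernel $k(x)=\eta x^{-a}$, with $a=1/2-H$, satisfies
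$$
(a+1)(k')^2=a\,kk'',
$$
an identity of weight six. Identities of lower weight exist for exactly two Hurst indices: $k'$ is proportional to $k^4$ when $H=1/6$, and to $k^5$ when $H=1/4$.

A Taylor expansion alone cannot give a lower bound that is uniform in the maturities, because nearly collinear swaps may be held in arbitrarily large amounts. We therefore construct Wiener functionals that are exactly orthogonal to every forward-starting swap. The construction uses two classical tools, the Euler–Poisson–Darboux equation and Dirichlet averages [7]. Our eigenvalue argument follows the one for kernel matrices in the flat limit [2, 17], and what is new in it is the determination of the ranks. Hermite expansions were applied to discrete hedging errors in [11].

Our main results give the order of every eigenvalue and the optimal hedging rate for every maturity grid in the rough Bergomi model. For a VIX future or option hedged up to a date before expiry, nine swaps attain mean squared error of order $n^{-5}$, and no number of maturities gives a smaller order. The best order is instead $n^{-3}$ when $H=1/6$ and $n^{-4}$ when $H=1/4$. We identify the limiting constant in the joint time–maturity limit, with no condition on the relative mesh sizes. When a VIX future is hedged up to expiry, the singularity of the kernel changes the best order to $n^{-3-2H}$, except at $H=1/6$. Finally, we characterize the analytic kernels for which adding maturities yields every polynomial rate.

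## 2 Notation and assumptions

Let $W$ be a one-dimensional Brownian motion for a filtration $(\mathscr F_t)$ satisfying the usual conditions. Expectations are taken under the martingale measure, and $E_t:=E[\,\cdot\mid\mathscr F_t]$. We write $|\cdot|$ for the maximum norm of a vector, $|\cdot|_p$ for the norm of $L^p(\Omega)$, and $(a)_m:=a(a+1)\cdots(a+m-1)$. The relation $\asymp$ means that the ratio of the two sides is eventually bounded above and away from zero.

### 2.1 Trading scheme

Fix $0<\tau<L<L'$. The trading dates and the maturity grid are
$$
t_i:=i\Delta_n,\quad \Delta_n:=\tau/n,\qquad L=T_0<T_1<\dots<T_d=L' .
$$
Set $A_j:=[T_{j-1},T_j]$ and $\Delta_d:=\max_j|A_j|$, where $|A_j|$ is the length of $A_j$.

### 2.2 Assumptions on the kernel

**Assumption K0.** The kernel $k:(0,\infty)\to(0,\infty)$ is real analytic and tends to zero at infinity. For some $\beta\in(0,1/2)$, it satisfies $|k'(x)|\le Cx^{\beta-3/2}$ on $(0,1]$.

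The rough Bergomi model is the following special case.

**Assumption K1.** $k(x)=\eta x^{-a}$, where $\eta>0$, $a=1/2-H$ and $H\in(0,1/2)$.

Under K1, write $a=b/q$ in lowest terms if $a$ is rational, and set $q:=\infty$ otherwise. Thus $q\ge3$, with $q=3$ only for $H=1/6$ and $q=4$ only for $H=1/4$.

For any kernel, put $\kappa_m:=(-1)^mk^{(m)}/m!$. A monomial $z^\alpha=z_{m_1}\cdots z_{m_p}$ in the variables $z_0,z_1,\dots$ has degree $p$ and *weight*
$$
\langle\alpha\rangle:=\sum_{l=1}^p(2m_l+1).
$$
Monomials are always nonconstant. Let $\mathcal P$ be their linear span, and $\mathcal P_w$ the span of those of weight at most $w$. Substituting $\kappa_m$ for $z_m$ in $P\in\mathcal P$ gives a function $P(\kappa)$ on $(0,\infty)$. We set $\mathcal A_w:=\{P(\kappa):P\in\mathcal P_w\}$.

### 2.3 The forward variance model and the claim

Throughout, the initial curve $V_0^\cdot$ is deterministic, continuous and positive. For $t\le u$, define
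$$
V_t^u:=V_0^ue^{y_t(u)},\qquad y_t(u):=\int_0^tk(u-s)\,dW_s-\frac12\int_0^tk(u-s)^2ds .
$$
Under K0, the Kolmogorov argument of [16, Lemmas A.1 and A.3] gives a jointly continuous version of $y$, which we use. Fix $\tau\le T<T'$, and put
$$
J_t^j:=\int_{A_j}V_t^u\,du,\qquad Y_t:=\int_T^{T'}V_t^u\,du,\qquad U_t:=E_tf(Y_T).
$$
The intervals $[T,T']$ and $[L,L']$ may overlap.

**Assumption F0.** The payoff $f:(0,\infty)\to\mathbb R$ is continuous, and $|f(x)|\le C(x^C+x^{-C})$ for some $C$.

**Assumption F1.** The payoff $f$ is smooth, and $f$ and all its derivatives satisfy F0.

Up to normalization, the VIX future is $f(x)=\sqrt x$ and satisfies F1. VIX calls and puts satisfy F0.

The minimal mean squared hedging error is
$$
R_{n,d}:=\inf E\Big[\Big(U_\tau-U_0-\sum_{i=0}^{n-1}\pi_i\cdot(J_{t_{i+1}}-J_{t_i})\Big)^2\Big],
$$
where $\pi_i\in\mathbb R^d$ is $\mathscr F_{t_i}$-measurable and each summand is square integrable. We write $R_{n,\infty}$ for the same infimum when the portfolio held on $(t_i,t_{i+1}]$ may contain any finite number of swaps, with arbitrary bounded maturity intervals in $[t_{i+1},\infty)$.

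## 3 Statement of results

### 3.1 Chaos representation of the maturity increments

For a period $[t,t+\Delta]$, put $\varepsilon:=\sqrt\Delta$ and $B_r:=(W_{t+\Delta r}-W_t)/\varepsilon$ for $r\in[0,1]$. Let $\mathbb H$ be the Hilbert space of centered square integrable functionals of $B$. The multiple Wiener integrals $I_p$ satisfy $\|I_p(h)\|^2=p!\,\|h\|^2$ for symmetric $h\in L^2([0,1]^p)$.

Since $B$ is independent of $\mathscr F_t$, we regard the centered increment $\delta Z:=Z_{t+\Delta}-E_tZ_{t+\Delta}$ of any of our processes as an $\mathscr F_t$-measurable random element of $\mathbb H$. Define
$$
\mathcal E_x:=\sum_{p\ge1}\frac{\varepsilon^p}{p!}I_p\Big(\prod_{l=1}^pk(x-\Delta r_l)\Big),\qquad
\mathbb S_\Delta:=\overline{\operatorname{span}}\{\mathcal E_x:x>\Delta\}.
$$
Let $\rho_d(t)$ and $\rho_\infty(t)$ be the distances in $\mathbb H$ from $\delta U$ to $\operatorname{span}\{\delta J^1,\dots,\delta J^d\}$ and to $\mathbb S_\Delta$, respectively.

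**Proposition 3.1.** *Suppose that K0 and F0 hold. Then $\delta J^j=\int_{A_j}V_t^u\,\mathcal E_{u-t}\,du$ and, with $\Delta=\Delta_n$,*
$$
\sum_{i=0}^{n-1}E[\rho_d(t_i)^2]=R_{n,d}\ge R_{n,\infty}\ge\sum_{i=0}^{n-1}E[\rho_\infty(t_i)^2].
$$

*Proof.* The series $\mathcal E_{u-t}$ is the chaos expansion of $V^u_{t+\Delta}/V_t^u-1$. This gives the first formula, and shows that the increment of every swap allowed in $R_{n,\infty}$ lies in $\mathbb S_\Delta$. The errors in different periods are orthogonal martingale increments, so they can be minimized separately, conditionally on $\mathscr F_{t_i}$. The pseudo-inverse of the conditional covariance matrix gives a measurable minimizer. Its gain is square integrable, because its norm in $\mathbb H$ is at most $\|\delta U\|$. ∎

### 3.2 The spectrum of the maturity covariance

Under K1, let $w_1\le w_2\le\cdots$ list, with multiplicity, the numbers $p+2M$ over all integers $1\le p\le q$ and $M\ge0$. Counting these pairs gives
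$$
w_m=\lceil2\sqrt m\,\rceil-1\quad\text{if }q=\infty,\qquad w_m\sim 2m/q\quad\text{if }q<\infty .
$$
Let $v_1\le v_2\le\cdots$ list the weights of all monomials. Each positive integer thus appears as many times as it has partitions into odd parts.

**Theorem 3.1 (Orders of the eigenvalues).** *Suppose that K1 holds. Fix any maturity grid, $t\in(0,\tau)$ and $m\le d$. Almost surely, as $\Delta\downarrow0$, the $m$-th largest eigenvalue of the $\mathscr F_t$-conditional covariance matrix of*

1. *$(J^j_{t+\Delta})_{j\le d}$ is $\asymp\Delta^{w_m}$;*
2. *$(\log J^j_{t+\Delta})_{j\le d}$ is $\asymp\Delta^{v_m}$;*
3. *$\big(|A_j|^{-1}\int_{A_j}y_{t+\Delta}(u)\,du\big)_{j\le d}$ is $\asymp\Delta^{2m-1}$.*

Appendix B contains the proof.

**Remark 3.1.** The second matrix is the covariance of the logarithmic increments of [16], and the third is that of their Gaussian proxy. On a fixed grid, their second eigenvalues already have different orders, namely $\Delta^2$ and $\Delta^3$. The marginal contrast of [16] is unaffected, but a joint likelihood based on the proxy would misstate every eigenvalue order after the first.

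### 3.3 Hedging errors in the rough Bergomi model

**Theorem 3.2 (A fixed maturity grid).** *Suppose that K1 and F0 hold, that $\tau<T$, and that $f$ is not a polynomial. For every maturity grid,*
$$
R_{n,d}\asymp n^{-\nu_d},\qquad \nu_d:=\min\{w_{d+1}-1,\ q,\ 5\}.
$$

The values of $\nu_d$ are as follows.

| Number of swaps $d$ | 1 | 2, 3 | 4, 5 | 6, 7, 8 | 9 or more |
|---|---|---|---|---|---|
| $H\notin\{1/6,1/4\}$ | 1 | 2 | 3 | 4 | 5 |
| $H=1/4$ | 1 | 2 | 3 | 4 | 4 |
| $H=1/6$ | 1 | 2 | 3 | 3 | 3 |

To describe the risk that remains, write $U_t=\Phi_t(y_t)$, where
$$
\Phi_t(y):=Ef\big(\mathsf Y(y+y_T-y_t)\big),\qquad \mathsf Y(y):=\int_T^{T'}V_0^ue^{y(u)}du .
$$
Lemma A.1 shows that $\Phi_t$ is smooth for $t<T$. At time $t$, let $D_m$ denote differentiation in $y$ in the direction $\kappa_m(\cdot-t)$. Each $P\in\mathcal P$ defines a sensitivity $\mathsf G_t(P):=P(D)\Phi_t(y_t)$. Set
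$$
\Gamma_t:=\mathsf G_t\Big(z_1^2-\frac{2a}{a+1}z_0z_2\Big),\qquad
\Lambda_t:=\mathsf G_t\Big(z_0^{q+1}-\frac{\eta^q\,b!}{(a)_b}z_b\Big),
$$
the latter when $q<\infty$. Finally, in $L^2([0,1]^2)$, define
$$
\mathcal Q:=\overline{\operatorname{span}}\big\{(x-r)^{-a}(x-r')^{-a}:x>1\big\},\qquad
c_H:=\tfrac12\operatorname{dist}(rr',\mathcal Q)^2 .
$$

**Theorem 3.3 (The joint limit).** *Under the assumptions of Theorem 3.2, let $n\to\infty$ and $\Delta_d\to0$ at arbitrary relative rates. Then $\Delta_n^{-(q\wedge5)}R_{n,d}$ and $\Delta_n^{-(q\wedge5)}R_{n,\infty}$ both converge to*
$$
\int_0^\tau E\Big[\mathbf 1_{\{q\ge5\}}\,c_H\Gamma_t^2+\mathbf 1_{\{q\le5\}}\frac{\Lambda_t^2}{(q+1)!}\Big]dt, \tag{3.1}
$$
*and this number is finite and strictly positive.*

Both terms are present exactly when $H=1/10$ or $H=3/10$.

When $\tau=T$, the trading period reaches the singularity of the kernel. Let $R^Y_{n,d}$ be the minimal error when the underlying swap $Y$ is traded together with $J^1,\dots,J^d$.

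**Theorem 3.4 (Hedging up to expiry).** *Suppose that K1 and F1 hold, that $\tau=T$, and that $f$ is not a polynomial. For every maturity grid with $d\ge6$,*
$$
R^Y_{n,d}\asymp R_{n,\infty}\asymp
\begin{cases}n^{-3-2H},&H\ne1/6,\\ n^{-3},&H=1/6.\end{cases}
$$

Theorems 3.2–3.4 are proved in Appendix C.

**Remark 3.2.** The order $n^{-5}$ is attained by matching the nine sensitivities
$$
D_0,\ D_0^2,\ D_0^3,\ D_1,\ D_0^4,\ D_0D_1,\ D_0^5,\ D_0^2D_1,\ D_2 .
$$
The positions solve a linear system that does not depend on $n$. This system is singular at $H=1/6$ and $H=1/4$, and no uniformity in $H$ is claimed. It can also be badly conditioned, so the absence of transaction costs matters. Nonuniform trading dates, and nonsmooth payoffs hedged up to expiry, are not covered.

### 3.4 Kernels for which the rate does not saturate

A kernel is *hypertranscendental* if $k,k',k'',\dots$ are algebraically independent over $\mathbb R$.

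**Theorem 3.5 (Classification of kernels).** *Suppose that K0 holds and that $\tau<T$. The following are equivalent.*

1. *For every $f$ satisfying F0 and every $N$, some maturity grid gives $R_{n,d}=O(n^{-N})$.*
2. *Either $k$ is hypertranscendental, or*
$$
k(x)=c_0xe^{-\lambda_1x}+\sum_{l=1}^mc_le^{-\lambda_lx},
$$
*where $c_0,\dots,c_m\in\mathbb C$ and $\lambda_1,\dots,\lambda_m\in\mathbb C$ are such that the $\lambda_l$ are linearly independent over $\mathbb Q$.*

*If these conditions fail, there are positive integers $p$ and $N$ such that the payoff $f(x)=x^p$ has $\liminf_n n^NR_{n,d}>0$ for every maturity grid.*

Appendix D contains the proof.

**Remark 3.3.** For a positive combination of two distinct decaying exponentials, the rate saturates exactly when $\lambda_1/\lambda_2$ is rational. It also saturates for the shifted power law $\eta(x+\zeta)^{-a}$ of [16], which is smooth when $\zeta>0$. Conversely, the kernel
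$$
k(x)=\eta\Big(\sum_{l\ge0}(x+l)^{-2}\Big)^{a/2}
$$
is asymptotic to $\eta x^{-a}$ at the origin and admits every polynomial rate. Indeed, the sum is the second logarithmic derivative of the gamma function, which satisfies no algebraic differential equation [13]. Saturation before expiry is therefore not caused by roughness.

## Appendix A. Auxiliary estimates for prices and portfolios

Assumption K0 is in force in all appendices. Let $K\subset(\tau,\infty)$ be a compact interval containing $[L,L']$, and also $[T,T']$ if $\tau<T$. Call a function $\Psi$ on $C(K)$ *tame* if it is infinitely Fréchet differentiable and $\|D^p\Psi(y)\|\le C_pe^{C_p\|y\|}$ for every $p\ge0$. Examples are $\mathsf J^j(y):=\int_{A_j}V_0^ue^{y(u)}du$ and its logarithm.

The positive constants $c,C$ do not depend on $t$ or $\Delta$, and may vary between occurrences. Likewise, $\Xi$ stands for any variable of the form $C\exp(C\sup_{s\le t}\|y_s\|_{C(K)})$. By Fernique's theorem, each moment of $\Xi$ is bounded uniformly in $t\le\tau$.

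**Lemma A.1.** *Suppose that F0 holds and $\tau<T$. Then $\Phi_t$ is tame, uniformly in $t\le\tau$, and its derivatives are continuous in $(t,y)$.*

*Proof.* Choose $\tau'\in(\tau,T)$, and let $G$ be the standardized increment $W_{\tau'}-W_\tau$. On $[T,T']$, write $y_T-y_\tau=Z+hG$, where $Z$ is independent of $G$ and $h$ is deterministic, continuous and positive. Consider
$$
x(y,\gamma):=\log\mathsf Y(y+Z+h\gamma).
$$
Its derivatives of positive order are joint cumulants of the directions of differentiation under a probability measure on $[T,T']$. They therefore have deterministic bounds, and $\min h\le\partial_\gamma x\le\max h$. Hence the inverse function $\gamma(y,x)$ also has bounded derivatives of every positive order, and $\partial_x\gamma\ge c$. With $\varphi$ the standard normal density,
$$
\Phi_\tau(y)=E\int_{\mathbb R}f(e^x)\,\varphi(\gamma(y,x))\,\partial_x\gamma(y,x)\,dx .
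$$
Differentiating under the integral and undoing the substitution gives
$$
\|D^p\Phi_\tau(y)\|\le CE\big[|f(\mathsf Y(y+y_T-y_\tau))|\,(1+|G|)^p\big]\le Ce^{C\|y\|}.
$$
The assertions follow from $\Phi_t(y)=E\Phi_\tau(y+y_\tau-y_t)$ by dominated convergence. ∎

We write $\mathbf D$ for the Malliavin derivative with respect to $B$, and use two standard facts [15, Section 1.2]. If $Z$ has square integrable derivatives of all orders, then Stroock's formula states that
$$
Z-EZ=\sum_{p\ge1}\frac1{p!}I_p(E\mathbf D^pZ). \tag{A.1}
$$
Moreover, the sum of the terms of order at least $p$ has squared norm at most $E\|\mathbf D^pZ\|^2$.

For $z^\alpha=z_{m_1}\cdots z_{m_p}$, define $e_\alpha:=I_p(r_1^{m_1}\cdots r_p^{m_p})/\alpha!$. These elements of $\mathbb H$ are linearly independent.

**Lemma A.2.** *Let $\Psi$ be tame, let $t+\Delta\le\tau$, and put $\bar\Psi(y):=E\Psi(y+y_{t+\Delta}-y_t)$. For every $w$, in $\mathbb H$,*
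$$
\Psi(y_{t+\Delta})-\bar\Psi(y_t)=\sum_{\langle\alpha\rangle\le w}\varepsilon^{\langle\alpha\rangle}D^\alpha\bar\Psi(y_t)\,e_\alpha+O(\Xi\varepsilon^{w+1}). \tag{A.2}
$$

*Proof.* Conditionally on $\mathscr F_t$,
$$
\mathbf D^p_r\Psi(y_{t+\Delta})=\varepsilon^pD^p\Psi(y_{t+\Delta})\big[k(\cdot-t-\Delta r_1),\dots,k(\cdot-t-\Delta r_p)\big].
$$
The chaoses of order greater than $w$ therefore contribute $O(\Xi\varepsilon^{w+1})$. In the remaining terms of (A.1), insert the Taylor expansion
$$
k(\cdot-t-\Delta r)=\sum_{m\le w}(\Delta r)^m\kappa_m(\cdot-t)+O(\Delta^{w+1}),
$$
which is uniform on $K$. A monomial of degree $p$ arises from $p!/\alpha!$ orderings of its factors, and this gives (A.2). ∎

For a portfolio $\pi\in\mathbb R^d$, define its exposure to a function $\psi$ by
$$
\ell_t^\pi(\psi):=\sum_j\pi_j\int_{A_j}\psi(u-t)V_t^u\,du .
$$
We apply Lemma A.2 to $\Psi=\bar\Psi=\pi\cdot\mathsf J$ and, when $\tau<T$, to $\Psi=\Phi_{t+\Delta}$ and $\bar\Psi=\Phi_t$. This gives
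$$
\pi\cdot\delta J=\sum_{\langle\alpha\rangle\le w}\varepsilon^{\langle\alpha\rangle}\ell^\pi_t(\kappa^\alpha)e_\alpha+O(\Xi|\pi|\varepsilon^{w+1}), \tag{A.3}
$$
$$
\delta U=\sum_{\langle\alpha\rangle\le w}\varepsilon^{\langle\alpha\rangle}\mathsf G_t(z^\alpha)e_\alpha+O(\Xi\varepsilon^{w+1}), \tag{A.4}
$$
with constants independent of the maturity grid.

**Lemma A.3.** *Let $\psi_1,\dots,\psi_m$ be linearly independent analytic functions on $(0,\infty)$. Suppose that either*

1. *$\Delta_d$ is sufficiently small, depending only on these functions and on $\tau,L,L'$; or*
2. *each $\psi_l$ is a multiple of a real power of $x$, and $d\ge m$.*

*Then, for every $t\le\tau$ and every $\mathscr F_t$-measurable $\xi\in\mathbb R^m$, there is an $\mathscr F_t$-measurable $\pi$ with $\ell_t^\pi(\psi_l)=\xi_l$ for all $l$ and $|\pi|\le\Xi|\xi|$. In the first case, the constants do not depend on the grid.*

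*Proof.* Write $\psi=(\psi_1,\dots,\psi_m)^\top$. In the first case, put
$$
\bar\psi_j:=\frac1{J^j_t}\int_{A_j}\psi(u-t)V_t^u\,du,\qquad S:=\sum_j|A_j|\,\bar\psi_j\bar\psi_j^\top .
$$
The matrix $S$ is within $C\Delta_d$ of $\int_L^{L'}(\psi\psi^\top)(u-t)\,du$. By analyticity and compactness, the latter is positive definite uniformly in $t\le\tau$. Take $\pi_j:=(|A_j|/J_t^j)\,\bar\psi_j^\top S^{-1}\xi$.

In the second case, use the first $m$ swaps. The determinant of the linear system is
$$
\int_{A_1\times\dots\times A_m}\det\big(\psi_l(u_j-t)\big)_{j,l}\prod_jV_t^{u_j}\,du .
$$
By Descartes' rule of signs, a nontrivial combination of $m$ distinct real powers has fewer than $m$ positive zeros. The inner determinant therefore has a constant strict sign for $u_1<\dots<u_m$, and the integral has absolute value at least $c(\min_KV_t^\cdot)^m$. Cramer's rule gives the bound on $\pi$. ∎

**Lemma A.4.** *Suppose that K1 holds. The functions $x^{-pa-M}$ with $1\le p\le q$, $M\ge0$ and $p+2M\le w$ form a basis of $\mathcal A_w$. The monomials of weight at most $(q\wedge5)+1$, other than $z_1^2$ and $z_0^{q+1}$, give distinct powers of $x$. Moreover,*
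$$
\kappa_1^2=\frac{2a}{a+1}\kappa_0\kappa_2,\qquad\text{and}\qquad \kappa_0^{q+1}=\frac{\eta^q\,b!}{(a)_b}\kappa_b\quad\text{if }q<\infty. \tag{A.5}
$$

*Proof.* We have $\kappa_m(x)=\eta(a)_mx^{-a-m}/m!$, which gives (A.5). Say that $z_{m_1}\cdots z_{m_p}$ has *type* $(p,M)$ if $\sum_lm_l=M$. It then has weight $p+2M$ and gives a positive multiple of $x^{-pa-M}$.

Two distinct types give the same power exactly when $q<\infty$ and they differ by a multiple of $(q,-b)$. If $p>q$, passing from $(p,M)$ to $(p-q,M+b)$ lowers the weight by $q-2b>0$. Each power that occurs therefore has a unique type with $p\le q$, and all its other types have strictly greater weight. This proves the first assertion.

Among monomials of weight at most six, only $z_1^2$ and $z_0z_2$ share a type. Among those of weight at most $q+1$, only $z_0^{q+1}$ has $p>q$. This proves the second assertion. ∎

Let $\mathbb B_0$ be the closed span in $C[T,T']$ of the functions $k(\cdot-s)$, $0\le s<T$.

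**Lemma A.5.**

1. *If $\Psi$ is tame on $C[T,T']$ and $E_t\Psi(y_T)=0$ almost surely for some $t\in(0,T)$, then $\Psi$ vanishes on $Ey_T+\mathbb B_0$.*
2. *Under K1, the law of $y_t$ has full support in $C(A)$, for every $t>0$ and every compact interval $A\subset[t,\infty)$. If $\Psi\not\equiv0$ is continuous on $C(A)$ and real analytic on every finite-dimensional affine subspace, then $\Psi(y_t)\ne0$ almost surely.*

*Proof.* The support of a Gaussian measure is its mean plus the closure of its Cameron–Martin space. A signed measure $\mu$ on $A$ annihilates the Cameron–Martin space of $y_t$ exactly when $\int k(u-s)\mu(du)=0$ for $s\in(0,t)$. By analyticity, this identity extends to all $s<\min A$. In particular, by the Hahn–Banach theorem, the support of $y_t$ in $C[T,T']$ is $Ey_t+\mathbb B_0$ for $0<t\le T$.

In the first assertion, continuity gives $E\Psi(y+y_T-y_t)=0$ for all $y\in Ey_t+\mathbb B_0$. Hence $E\Psi(y_T+h)=0$ for all $h\in\mathbb B_0$. By the Cameron–Martin formula, $\Psi(y_T)$ is orthogonal to the stochastic exponentials of all Wiener integrals. It thus vanishes almost surely, and $\Psi$ vanishes on the support of $y_T$.

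Under K1, expanding $\int(u-s)^{-a}\mu(du)=0$ as $s\to-\infty$ shows that all moments of $\mu$ vanish. This proves full support.

Finally, let $(h_l)$ be an orthonormal basis of the Cameron–Martin space. For each $N$, write $y_t=y'+\sum_{l\le N}G_lh_l$, with $G$ a standard Gaussian vector independent of $y'$. An analytic function of $G$ vanishes either identically or on a null set. Almost surely on $\{\Psi(y_t)=0\}$, therefore, $\Psi$ vanishes on the dense set $y_t+\operatorname{span}\{h_l\}$. Since $\Psi\not\equiv0$, this event is null. ∎

We record two further formulas. Let $P\in\mathcal P$ have degree $p$ and leading homogeneous part $P_{\rm top}$. Put $\mu(du):=V_0^ue^{y(u)}du$ on $[T,T']$, and evaluate the functions $\kappa_m$ at $u-t$. For smooth $g$, the chain rule gives
$$
P(D)(g\circ\mathsf Y)(y)=\sum_{l=1}^pg^{(l)}(\mu(1))\,N_l(\mu),\qquad N_p(\mu)=P_{\rm top}(\mu(\kappa)), \tag{A.6}
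$$
where $N_l$ does not depend on $g$ and is a homogeneous polynomial of degree $l$ in the integrals $\mu(\kappa^\alpha)$.

Next, let $f$ satisfy F0 and let $\chi\in C_c^\infty(\mathbb R)$. The mollified payoff $g$ below satisfies F1, and its price functional is $\Phi^g_t$:
$$
g(x):=\int f(xe^s)\chi(s)\,ds,\qquad \Phi_t^g(y)=\int\Phi_t(y+s)\chi(s)\,ds. \tag{A.7}
$$

**Lemma A.6.** *Suppose that K1 holds, $0<t\le\tau$ and $0\ne P\in\mathcal P$. Then $P(D)\log\mathsf J^j\not\equiv0$ for each $j$. If $\tau<T$ and $f$ is a nonpolynomial payoff satisfying F0, then $E[\mathsf G_t(P)^2]>0$.*

*Proof.* We first show that if (A.6) vanishes identically, then $g^{(p)}=0$. Fix $y$. The functions $1,\kappa_0,\kappa_1,\dots$ are linearly independent, so there is a continuous $h$ with $\mu(h)=0$ and $P_{\rm top}(\mu(h\kappa))\ne0$. Replace $\mu$ by $(1+\theta h)\mu$ for small $\theta$. The coefficient of $\theta^p$ in (A.6) is $g^{(p)}(\mu(1))P_{\rm top}(\mu(h\kappa))$, and $\mu(1)>0$ is arbitrary. This proves the claim. The same argument on $A_j$, with $g=\log$, gives the first assertion.

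If $\mathsf G_t(P)=0$ almost surely, then $P(D)\Phi_t\equiv0$ by full support, and so $P(D)\Phi_t^g\equiv0$ for $g$ as in (A.7). Lemma A.5, applied to $\Psi=P(D)(g\circ\mathsf Y)$, shows that (A.6) vanishes identically. Thus $g$ is a polynomial of degree less than $p$. Letting $\chi$ approach the unit mass at zero gives the same conclusion for $f$, a contradiction. ∎

## Appendix B. Proof of the eigenvalue asymptotics

*Proof of Theorem 3.1.* Each of the three vectors has the form $Z_{t+\Delta}=(\Psi^j(y_{t+\Delta}))_j$ with tame $\Psi^j$. The eigenvalues are the squares of the singular values $s_m$ of the map $\pi\mapsto\pi\cdot\delta Z$ from $\mathbb R^d$ to $\mathbb H$. Put
$$
M_w:=\big(D^\alpha\bar\Psi^j(y_t)\big)_{j\le d,\ \langle\alpha\rangle\le w}.
$$
Lemma A.2, the linear independence of the $e_\alpha$ and the min–max principle give
$$
s_m\le\Xi\varepsilon^w\quad\text{if }\operatorname{rank}M_{w-1}<m,\qquad\qquad
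s_m\ge c\,\varepsilon^ws_m(M_w)-\Xi\varepsilon^{w+1}. \tag{B.1}
$$

For the first vector, $M_w$ does not depend on $\Delta$. Its rank is $\min(d,\dim\mathcal A_w)$ by Lemmas A.3 and A.4, so (B.1) applies with $w=w_m$.

For the third vector, only the columns of $z_0,z_1,\dots$ are nonzero. The determinant argument of Lemma A.3 gives the rank $\min(d,\lceil w/2\rceil)$, so (B.1) applies with $w=2m-1$.

For the second vector, $M_{v_m-1}$ has fewer than $m$ columns, which gives the upper bound. For the lower bound, choose distinct monomials $z^{\alpha_1},\dots,z^{\alpha_d}$ of weights $v_1,\dots,v_d$, and set
$$
\mathcal D(y):=\det\big(D^{\alpha_l}\log\mathsf J^j(y)\big)_{j,l\le d}.
$$
Row $j$ depends only on the restriction of $y$ to $A_j$, and its values span $\mathbb R^d$ by Lemma A.6. By multilinearity, $\mathcal D(y)\neq0$ for some piecewise continuous $y$. Bounded pointwise approximation gives a continuous $y$ with the same property. Lemma A.5 then shows that $\mathcal D(y_t)\ne0$ almost surely. Since $D^\alpha\bar\Psi^j\to D^\alpha\Psi^j$ as $\Delta\downarrow0$, the matrix $M_{v_m}$ converges to one of rank at least $m$, and (B.1) completes the proof. ∎

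## Appendix C. Proof of the hedging rates

Assumption K1 holds in this appendix. Define symmetric polynomials $Q_M$ by
$$
(1-zr)^{-a}(1-zr')^{-a}=\sum_{M\ge0}Q_M(r,r')z^M .
$$
Their closed span is $\mathcal Q$, and
$$
Q_0=1,\qquad Q_1=a(r+r'),\qquad Q_2=\tfrac{a(a+1)}2(r^2+r'^2)+a^2rr' . \tag{C.1}
$$

**Lemma C.1.** *Neither $rr'$ nor $(1-r)^{1-a}+(1-r')^{1-a}$ belongs to $\mathcal Q$. In particular, $c_H>0$. If $\phi$ is symmetric and orthogonal to $\mathcal Q$, then $I_2(\phi)\perp\mathbb S_\Delta$ for every $\Delta$.*

*Proof.* The Euler–Poisson–Darboux operator
$$
(r-r')\partial_r\partial_{r'}-a(\partial_r-\partial_{r'})
$$
annihilates $(x-r)^{-a}(x-r')^{-a}$. It therefore annihilates every element of $\mathcal Q$, in the sense of distributions on $(0,1)^2$. It maps the two functions in the statement to $(1+a)(r-r')$ and $a(1-a)\{(1-r)^{-a}-(1-r')^{-a}\}$, which are not zero. The last assertion follows from
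$$
\big\langle I_p(\phi),\mathcal E_{\Delta x}\big\rangle=(\eta\Delta^H)^p\int_{[0,1]^p}\phi(r)\prod_{l=1}^p(x-r_l)^{-a}\,dr,\qquad x>1, \tag{C.2}
$$
with $p=2$. ∎

**Lemma C.2.** *Suppose that $q<\infty$, and let $\phi\in C_c^\infty((0,1)^{q+1})$ be symmetric with $\int\phi=1$. There is $\psi\in C_c^\infty(0,1)$ such that*
$$
I_{q+1}(\phi)-\eta^q\varepsilon^{q-2b}I_1(\psi)\perp\mathbb S_\Delta\quad\text{for every }\Delta .
$$
*Moreover, $\int\psi(r)r^m\,dr$ is zero for $m<b$ and equals $b!/(a)_b$ for $m=b$.*

*Proof.* Let $\zeta\in\mathbb R^{q+1}$ have the Dirichlet distribution with all parameters equal to $a$. Since $(q+1)a=a+b$, the Dirichlet average formula [7] reads
$$
\prod_{l=1}^{q+1}(x-r_l)^{-a}=E\big[(x-\zeta\cdot r)^{-a-b}\big],\qquad x>1 .
$$
Let $\omega$ be the image of $\phi(r)dr\otimes\operatorname{law}(\zeta)$ under $(r,\zeta)\mapsto\zeta\cdot r$. It has total mass one and compact support in $(0,1)$. Because $\sum_l\zeta_l=1$, its $m$-th distributional derivative is the corresponding image of $(\sum_l\partial_l)^m\phi$, which is a finite measure. Hence $\omega$ has a smooth density.

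Put $\psi:=(-1)^b\omega^{(b)}/(a)_b$. Integration by parts gives the stated moments, and also
$$
\int\phi(r)\prod_l(x-r_l)^{-a}dr=\int\omega(r)(x-r)^{-a-b}dr=\int\psi(r)(x-r)^{-a}dr .
$$
The orthogonality follows from (C.2) and $\Delta^{Hq}=\varepsilon^{q-2b}$. ∎

*Proof of Theorem 3.3.* By Lemma A.1, the integrand in (3.1) is bounded and continuous. By Lemmas A.6 and C.1, it is positive for $t>0$.

We first prove the lower bound. Let $\phi_0$ be the component of $rr'$ orthogonal to $\mathcal Q$, and set $X:=I_2(\phi_0)$. Then $\|X\|^2=4c_H$. The monomials of degree two and weight at most six are $z_0^2$, $z_0z_1$, $z_0z_2$ and $z_1^2$. The corresponding $e_\alpha$ are the values of $\frac12I_2$ at $1$, $r+r'$, $r^2+r'^2$ and $rr'$. By (A.4) and (C.1),
$$
\langle X,\delta U\rangle=2c_H\varepsilon^6\Gamma_t+O(\Xi\varepsilon^7).
$$
When $q\le5$, let $X'$ be the element constructed in Lemma C.2. Apply (A.4) with $w=q+1$ for its first term and with $w=2b+1$ for its second. This gives
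$$
\langle X',\delta U\rangle=\varepsilon^{q+1}\Lambda_t+O(\Xi\varepsilon^{q+2}),\qquad \|X'\|^2\longrightarrow(q+1)!\,\|\phi\|^2 . \tag{C.3}
$$
Both $X$ and $X'$ are orthogonal to $\mathbb S_\Delta$. They are also orthogonal to each other, because they involve different chaoses. Bessel's inequality yields
$$
\rho_\infty(t)^2\ge\mathbf 1_{\{q\ge5\}}\frac{\langle X,\delta U\rangle^2}{\|X\|^2}+\mathbf 1_{\{q\le5\}}\frac{\langle X',\delta U\rangle^2}{\|X'\|^2}.
$$
Take expectations, sum over the trading dates and use Proposition 3.1. Since $\|\phi\|$ can be arbitrarily close to one, $\liminf\Delta_n^{-(q\wedge5)}R_{n,\infty}$ is at least (3.1).

We next prove the upper bound. Put $w:=(q\wedge5)+1$. For all sufficiently fine grids, Lemmas A.3 and A.4 give a portfolio with $|\pi|\le\Xi$ such that $\ell_t^\pi(\kappa^\alpha)=\mathsf G_t(z^\alpha)$ for every monomial of weight at most $w$ other than $z_1^2$ and $z_0^{q+1}$. By (A.3)–(A.5),
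$$
\delta U-\pi\cdot\delta J=\varepsilon^w\Big[\mathbf 1_{\{q\ge5\}}\frac{\Gamma_t}2I_2(rr')+\mathbf 1_{\{q\le5\}}\frac{\Lambda_t}{(q+1)!}I_{q+1}(1)\Big]+O(\Xi\varepsilon^{w+1}), \tag{C.4}
$$
uniformly in the grid. This suffices when $q<5$.

Suppose that $q\ge5$. For each fixed $M$ and all sufficiently fine grids, Lemma A.3 gives a portfolio $\pi^M$ with exposure $\eta^{-2}$ to $x^{-2a-M}$ and zero exposure to the other basis functions of $\mathcal A_{2+2M}$. Up to weight $2+2M$, only monomials of type $(2,M)$ then contribute to (A.3). Hence
$$
\pi^M\cdot\delta J=\varepsilon^{2+2M}\big[\tfrac12I_2(Q_M)+O(\Xi\varepsilon)\big].
$$
Fix a finite combination $Q=\sum_M\theta_MQ_M$. Adding $\Gamma_t\sum_M\theta_M\varepsilon^{4-2M}\pi^M$ to $\pi$ replaces $rr'$ by $rr'-Q$ in (C.4), and preserves the order of the remainder. Thus $\limsup\Delta_n^{-5}R_{n,d}$ is at most (3.1) with $\frac12\|rr'-Q\|^2$ in place of $c_H$. Taking the infimum over $Q$ and using $R_{n,\infty}\le R_{n,d}$ proves the theorem. ∎

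*Proof of Theorem 3.2.* By Lemma A.4, the monomials of weight at most $\nu_d$ give distinct powers. There are at most $d$ of them, because $\nu_d<w_{d+1}$. Lemma A.3 allows all their sensitivities to be matched, so (A.3) and (A.4) give $\rho_d(t)\le\Xi\varepsilon^{\nu_d+1}$. Hence $R_{n,d}\le Cn^{-\nu_d}$.

Theorem 3.3 gives $R_{n,d}\ge cn^{-(q\wedge5)}$. It remains to prove that $R_{n,d}\ge cn^{1-w}$ for $w:=w_{d+1}$.

Choose monomials $z^{\alpha_1},\dots,z^{\alpha_{d+1}}$ of weights $w_1,\dots,w_{d+1}$ that give distinct powers. The first two are $z_0$ and $z_0^2$. Let $\mathcal M_t(y)$ be the square matrix whose rows are obtained by applying $(D^{\alpha_l})_l$ to $\Phi_t,\mathsf J^1,\dots,\mathsf J^d$. Let $s(t)$ be the least singular value of $\mathcal M_t(y_t)$, which is continuous in $t$. For every $\pi$, (A.3) and (A.4) give
$$
\|\delta U-\pi\cdot\delta J\|\ge\varepsilon^w\big(c\,s(t)-\Xi\varepsilon\big)(1+|\pi|).
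$$
Thus $\rho_d(t)\ge\varepsilon^w(c\,s(t)-\Xi\varepsilon)_+$, and Fatou's lemma gives
$$
\liminf_n n^{w-1}R_{n,d}\ge c\int_0^\tau E[s(t)^2]\,dt .
$$
By full support, it suffices to show that $\det\mathcal M_t\not\equiv0$ for each $t\in(0,\tau)$.

Suppose otherwise. Adding a constant to $y$ only rescales the last $d$ rows. The determinant therefore also vanishes identically for the mollified payoff $g$ of (A.7). For this payoff, the chain rule and dominated convergence show that the entries depend weakly continuously on the measure $V_0^ue^{y(u)}du$ on $K$, at any limit that charges $(T,T')$ and none of the points $T,T',T_0,\dots,T_d$.

We may consequently evaluate the determinant at a measure with mass $e^s$ at a point $u_0\in(T,T')$ and mass $\theta$ at points $u_j\in A_j$, all chosen away from those endpoints. Set
$$
\psi(u):=\big(\kappa^{\alpha_l}(u-t)\big)_{l\le d+1},\qquad \bar g(s):=Eg\big(e^{s+y_T(u_0)-y_t(u_0)}\big).
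$$
Divide each swap row by the mass of its interval, and let $\theta\downarrow0$. The first row tends to $\xi:=(\bar g^{(p_l)}(s)\psi_l(u_0))_l$, where $p_l$ is the degree of $z^{\alpha_l}$. The row of $\mathsf J^j$ tends to $\psi(u_0)$ if $u_0\in A_j$, and to $\psi(u_j)$ otherwise.

The values of $\psi$ on any interval span $\mathbb R^{d+1}$. By multilinearity, $\xi$ must be proportional to $\psi(u_0)$. Comparing the first two coordinates gives $\bar g'=\bar g''$, so $\bar g(s)=c_1+c_2e^s$. Gaussian convolution is injective on continuous functions of exponential growth, so $g$ is affine. As the mollifier is arbitrary, $f$ is affine, a contradiction. ∎

For Theorem 3.4, we need a version of (A.4) that remains valid up to expiry.

**Lemma C.3.** *Suppose that F1 holds. Let $w\in\{3,4\}$ and $\sigma:=T-t\ge\Delta$. There are $\mathscr F_t$-measurable $\xi_\alpha$ such that*
$$
\delta U-f'(Y_t)\,\delta Y=\sum_{\langle\alpha\rangle\le w}\varepsilon^{\langle\alpha\rangle}\xi_\alpha e_\alpha+\mathcal R,
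$$
*where $|\xi_\alpha|_4\le C\sigma^{H-1/2}$ and $E\|\mathcal R\|^2\le C\Delta^{w+1}\sigma^{2H+2-w}$.*

*Proof.* Put $g(x):=f(x)-f'(Y_t)x$. The left-hand side equals $E_{t+\Delta}g(Y_T)-E_tg(Y_T)$. Its chaos of order $p$ is $I_p(E_t\mathbf D^pg(Y_T))/p!$. By Jensen's inequality, its chaoses of order greater than $w$ have total squared norm at most $E_t\|\mathbf D^{w+1}g(Y_T)\|^2$. The chain rule gives
$$
\mathbf D_r^pg(Y_T)=\sum_\Pi g^{(|\Pi|)}(Y_T)\prod_{S\in\Pi}\int_T^{T'}\prod_{l\in S}\varepsilon k(u-t-\Delta r_l)\,V_T^u\,du, \tag{C.5}
$$
where $\Pi$ ranges over the partitions of $\{1,\dots,p\}$.

The variables $g^{(l)}(Y_T)$ and $\sup_uV_T^u$ have bounded moments of all orders. The same holds for the diffusion coefficient $\int_T^{T'}k(u-s)V_s^u\,du$ of $Y$, uniformly in $s\le T$. Hence $g'(Y_T)=f'(Y_T)-f'(Y_t)$ is $O(\sigma^{1/2})$ in every $L^{p'}(\Omega)$ with $p'<\infty$.

For $x\ge\Delta$, write
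$$
\varepsilon k(x-\Delta r)=\varepsilon\kappa_0(x)+\varepsilon^3\kappa_1(x)r+\text{remainder}.
$$
Because $2a<1$, these three parts have $L^2(dr)$-norms at most $C\varepsilon^vx^{H-v/2}$, with $v=1,3,5$ respectively. Assign them these weights, and expand (C.5) for $p\le w+1$. A block $S$ of total weight $v_S$ has norm at most $\sup_uV_T^u$ times
$$
C\varepsilon^{v_S}\int_\sigma^{T'}x^{H-v_S/2}\,dx\le C\varepsilon^{v_S}\sigma^{-(v_S/2-1-H)_+}.
$$
Consider a term of total weight $v$. If it has at least two blocks, then
$$
\sum_S(v_S/2-1-H)_+\le(v/2-3/2-H)_+ .
$$
If it has one block, the factor $g'(Y_T)$ supplies an extra $\sigma^{1/2}$. In both cases, its norm in $L^4(\Omega;L^2(dr))$ is at most
$$
C\varepsilon^v\sigma^{-(v/2-3/2-H)_+}.
$$
The terms with $v\le w$ contain no remainder factor, and give the coefficients $\xi_\alpha$ with the stated bound. Since $\varepsilon^2\le\sigma$, every term with $v\ge w+1$ has norm at most $C\varepsilon^{w+1}\sigma^{H+1-w/2}$. This includes all terms with $p=w+1$, and gives the bound on $\mathcal R$. ∎

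*Proof of Theorem 3.4.* Let $w:=3$ if $H=1/6$ and $w:=4$ otherwise. There are at most six monomials of weight at most $w$, and they give distinct powers. Hold $f'(Y_t)$ units of $Y$, and use Lemma A.3 to choose $\pi$ with $\ell^\pi_t(\kappa^\alpha)=\xi_\alpha$. Lemma C.3, (A.3) and Hölder's inequality give
$$
R_{n,\infty}\le R^Y_{n,d}\le C\Delta_n^{w+1}\sum_{i=1}^n\big[(i\Delta_n)^{2H+2-w}+(i\Delta_n)^{2H-1}\big].
$$
Since $0<H<1/2$, this is $O(\Delta_n^{3+2H})$ for $w=4$ and $O(\Delta_n^3)$ for $w=3$.

For $H=1/6$, the lower bound follows by summing the estimate obtained from (C.3) over the periods contained in $[0,T/2]$.

For the other values of $H$, consider only the last period, so that $t=T-\Delta$. Let $\phi\ne0$ be the component of $(1-r)^{1-a}+(1-r')^{1-a}$ orthogonal to $\mathcal Q$, and put
$$
\Sigma(r):=\int_T^{T'}k(u-t-\Delta r)V_T^u\,du .
$$
The variable $\Sigma(1)>0$ does not depend on $\Delta$. The one-block term of $\mathbf D^2f(Y_T)$ belongs to $\mathcal Q$, so (A.1) gives
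$$
\langle I_2(\phi),\delta U\rangle=\Delta\,E_t\big[f''(Y_T)\langle\phi,\Sigma\otimes\Sigma\rangle\big].
$$
Substituting $u=T+\Delta z$ and using dominated convergence, we obtain
$$
\frac{\Sigma(r)-\Sigma(1)}{\Delta^{1-a}}=\eta\int_0^{(T'-T)/\Delta}\big[(z+1-r)^{-a}-z^{-a}\big]V_T^{T+\Delta z}\,dz\longrightarrow-\frac{\eta V_T^T}{1-a}(1-r)^{1-a},
$$
and the left-hand side is bounded in absolute value by $C\sup_uV_T^u$. Since $\phi$ is orthogonal to constants, dominated convergence and martingale convergence yield
$$
\Delta^{a-2}\langle I_2(\phi),\delta U\rangle\longrightarrow-\frac{\eta\|\phi\|^2}{1-a}f''(Y_T)\,\Sigma(1)\,V_T^T\quad\text{in }L^2(\Omega).
$$
The limit is not almost surely zero, because $f''\not\equiv0$ and $Y_T$ has full support in $(0,\infty)$. Lemma C.1 and Proposition 3.1 now give $R_{n,\infty}\ge c\Delta_n^{4-2a}=c\Delta_n^{3+2H}$. ∎

## Appendix D. Proof of the classification

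Let $\varrho\le\infty$ be maximal such that the functions $\kappa_m$, $m<\varrho$, are linearly independent. If $\varrho<\infty$, differentiation shows that every $\kappa_m$ is a linear combination of them.

**Lemma D.1.** *The second condition of Theorem 3.5 holds if and only if the functions $\kappa_m$, $m<\varrho$, are algebraically independent.*

*Proof.* For $\varrho=\infty$, this is the definition of hypertranscendence. Otherwise $k(x)=\sum_lp_l(x)e^{-\lambda_lx}$, with distinct $\lambda_l\in\mathbb C$ and nonzero polynomials $p_l$. The complex span of the derivatives of $k$ has the basis $x^ie^{-\lambda_lx}$, $0\le i\le\deg p_l$.

Products of these functions again have the form $x^ie^{-\lambda x}$, and distinct functions of this form are linearly independent. The basis is therefore algebraically independent exactly when the pairs $(i,\lambda_l)\in\mathbb Z\times\mathbb C$ are linearly independent over $\mathbb Z$. This holds exactly when the $\lambda_l$ are linearly independent over $\mathbb Q$ and $\sum_l\deg p_l\le1$. ∎

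*Proof of Theorem 3.5.* Suppose first that the functions in Lemma D.1 are algebraically independent. In any $P\in\mathcal P$, replace the variables $z_m$ with $m\ge\varrho$ by the corresponding linear combinations of the earlier ones. This changes neither $P(\kappa)$ nor $P(D)$. Hence $P(\kappa)=0$ implies $\mathsf G_t(P)=0$, so $\mathsf G_t$ defines a linear functional on $\mathcal A_N$. On every sufficiently fine grid, Lemma A.3 gives a portfolio with $|\pi|\le\Xi$ whose exposure is this functional. Then (A.3) and (A.4) give $R_{n,d}=O(n^{-N})$.

Suppose now that $P(\kappa)=0$ for a nonzero polynomial $P=\sum_\alpha P_\alpha z^\alpha$ in $z_0,\dots,z_m$, where $m<\varrho$. After multiplication by $z_0$, we may assume that $P\in\mathcal P_w$ for some $w$. Let $p_0$ be its degree, and fix $t\in(0,\tau)$.

We claim that $\mathsf G_t(P)$ is nonzero with positive probability for one of the payoffs $x,x^2,\dots,x^{p_0}$. Otherwise, by Lemma A.5, the expression (A.6) vanishes on $Ey_T+\mathbb B_0$ for each of them. It follows successively that $N_1=\dots=N_{p_0}=0$ on this set. The set contains
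$$
y=Ey_T+\sum_{i\le m}\theta_i\kappa_i(\cdot-t),\qquad \theta\in\mathbb R^{m+1}.
$$
For these curves, the map $\theta\mapsto\mu(\kappa)\in\mathbb R^{m+1}$ has the positive definite Jacobian $\mu(\kappa\kappa^\top)$, and hence an open image. Thus $P_{\rm top}=0$, a contradiction. Choose a payoff as in the claim. By continuity, $\int_0^\tau\mathsf G_t(P)^2dt>0$ with positive probability.

Fix any maturity grid and a continuous sample path. In the rest of the proof, constants may depend on both. The algebra $\bigcup_w\mathcal A_w$ contains the positive function $k$. It also separates points, since otherwise $k$ would be periodic by analyticity, contrary to K0. By the Stone–Weierstrass theorem, a portfolio with zero exposure to this algebra is zero.

Finite dimensionality and compactness of $[0,\tau]$ therefore give an integer $w'$ such that $\pi\mapsto(\ell_t^\pi(\kappa^\alpha))_{\langle\alpha\rangle\le w'}$ is injective for all $t\le\tau$. By (A.3), for small $\varepsilon$,
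$$
\|\pi\cdot\delta J\|\ge c\,\varepsilon^{w'}|\pi|,
$$
uniformly in $t$. The optimal portfolio has $\|\pi\cdot\delta J\|\le\|\delta U\|$, and so $|\pi|\le C\varepsilon^{-w'}$.

Let $(e_\alpha^*)$ be biorthogonal to $(e_\alpha)_{\langle\alpha\rangle\le w+w'}$, and put
$$
X:=\sum_\alpha P_\alpha\,\varepsilon^{w-\langle\alpha\rangle}e_\alpha^* .
$$
Then $\|X\|\le C$. Applying (A.3) and (A.4) up to weight $w+w'$, and using $P(\kappa)=0$, we obtain
$$
\langle X,\delta U-\pi\cdot\delta J\rangle=\varepsilon^w\mathsf G_t(P)+O(\varepsilon^{w+1})
$$
for the optimal portfolio. Consequently,
$$
\liminf_{n\to\infty}n^{w-1}\sum_{i=0}^{n-1}\rho_d(t_i)^2\ge c\int_0^\tau\mathsf G_t(P)^2\,dt .
$$
The left-hand side is thus positive with positive probability. Fatou's lemma and Proposition 3.1 give $\liminf_n n^{w-1}R_{n,d}>0$. Neither $w$ nor the payoff depends on the grid, which proves the remaining assertions. ∎

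## References

[1] R. Alberti and S. Karbach. Hedging maturity-specific risk in forward curve derivatives under stochastic volatility. arXiv:2606.28891, 2026.

[2] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 2021.

[3] C. Bayer, P. Friz and J. Gatheral. Pricing under rough volatility. *Quant. Finance* 16, 2016.

[4] L. Bergomi. *Stochastic Volatility Modeling*. CRC Press, 2016.

[5] D. Bertsimas, L. Kogan and A. W. Lo. When is time continuous? *J. Financial Econ.* 55, 2000.

[6] M. Brodén and M. Wiktorsson. On the convergence of higher order hedging schemes: the delta-gamma case. *SIAM J. Financial Math.* 2, 2011.

[7] B. C. Carlson. *Special Functions of Applied Mathematics*. Academic Press, 1977.

[8] P. Di Tella, M. Keller-Ressel and B. Ongarato. Three options are roughly enough: variance-optimal semi-static hedging in the rough Heston model. arXiv:2610.13543, 2026.

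[9] M. Fukasawa, B. Horvath and P. Tankov. Hedging under rough volatility. arXiv:2105.04073, 2021.

[10] M. Fukasawa and H. Tomita. A quasi maximum likelihood estimation method for Bergomi-type volatility models. arXiv:2605.25359, 2026.

[11] S. Geiss and M. Hujo. Interpolation and approximation in $L_2(\gamma)$. *J. Approx. Theory* 144, 2007.

[12] E. Gobet and A. Makhlouf. The tracking error rate of the Delta-Gamma hedging strategy. *Math. Finance* 22, 2012.

[13] O. Hölder. Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen. *Math. Ann.* 28, 1887.

[14] B. Horvath, A. Jacquier and P. Tankov. Volatility options in rough volatility models. *SIAM J. Financial Math.* 11, 2020.

[15] D. Nualart. *The Malliavin Calculus and Related Topics*, second edition. Springer, 2006.

[16] H. Tomita. Marginal composite likelihood estimation of Bergomi models from high-frequency option prices. arXiv:2610.40425, 2026.

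[17] A. J. Wathen and S. Zhu. On spectral distribution of kernel matrices related to radial basis functions. *Numer. Algorithms* 70, 2015.
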